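\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Fr}{F^{\mathrm{rnd}}}
\newcommand{\Fn}{F^{\mathrm{net}}}

\title{Untrusted Sensitivity Bounds for Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user holding a private point $x\in\R^d$ is asked for a noisy value of $f(x)$ under Geo-Privacy (GP). Perturbing $x$ is always safe, but it introduces bias. Perturbing $f(x)$, with noise calibrated to a Lipschitz constant or to the smooth sensitivity of Liang and Yi, is unbiased. However, it is private only if the calibration is right, and $f$ comes from an untrusted analyst. In this paper, we determine the cost of not trusting the calibration. We construct a wrapper that evaluates an arbitrary black-box mechanism at $q$ points in expectation, always satisfies pure $\varepsilon$-GP, and reproduces the output distribution \emph{exactly} whenever the mechanism is $(\varepsilon/D)$-GP. Under the Euclidean metric, the smallest possible overhead is
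\[
D=\Theta\Big(1+\sqrt{d/\log q}\Big)\cdot d^{\,2^{-\Theta(q)}}.
\]
In particular, $\Theta(\log\log d)$ evaluations are necessary and sufficient for overhead $O(\sqrt d)$. We then give three applications: claimed Lipschitz constants, claimed smooth sensitivities, and differentially private functions of histograms.
\end{abstract}

\section{Introduction}
The appeal of the local model of privacy is that users need not trust the analyst, since each of them randomizes their own data. In practice, the analyst still decides which function is computed, and often supplies the code. Under local differential privacy (DP), a user can handle an unknown real-valued $f$ by clipping $f(x)$ to the announced range and adding Laplace noise. No such check is available when the privacy guarantee depends on distances.

\paragraph{Geo-Privacy}
An $\varepsilon$-GP mechanism \cite{ABCP13,CABP13} has privacy loss at most $\varepsilon\|x-x'\|$ between any two inputs. Liang and Yi \cite{LY24} study the estimation of $\frac1n\sum_i f(x_i)$ in this model and divide the solutions into two types.

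\paragraph{Noise a priori}
The user perturbs $x$ and then applies $f$. This is private for every $f$. The perturbation has length about $d/\varepsilon$, so a $K$-Lipschitz function can suffer a bias of $Kd/\varepsilon$, which averaging over users does not reduce.

\paragraph{Noise a posteriori}
The user adds noise to $f(x)$, of scale $K/\varepsilon$ or, in the framework of \cite{LY24}, of scale $O(B(x)/\varepsilon)$ for a smooth upper bound $B$ on the pointwise Lipschitz constant. This is unbiased, and the dimension disappears from the error. But privacy now rests on a claim about $f$ on all of $\R^d$. If $K$ or $B$ is wrong, through malice or through a mistake in the optimization that computes it, the report may reveal $x$ to any precision.

\medskip
We ask whether a user who can only \emph{run} the analyst's code can have the unconditional privacy of the first approach together with the unbiased output of the second.

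\begin{table}[t]
\centering
\caption{Releasing $f(x)$ under $\varepsilon$-GP when $f:\R^d\to\R$ is claimed to be $K$-Lipschitz. Here $q\ge\max(q_0,2\log_2\log_2 d)$ and $D=\Theta(1+\sqrt{d/\log q})$.}
\label{tab}
\begin{tabular}{c|ccc}
\hline
 & Noise a priori & Noise a posteriori & This paper\\
\hline\hline
Private if the claim is false & yes & no & yes\\
Evaluations of $f$ & $1$ & $1$ & $q$ (expected)\\
Bias if the claim is true & up to $Kd/\varepsilon$ & $0$ & $0$\\
RMS error if the claim is true & $O(Kd/\varepsilon)$ & $\sqrt2K/\varepsilon$ & $\sqrt2DK/\varepsilon$\\
\hline
\end{tabular}
\end{table}

\subsection{Privacy Wrappers for Geo-Privacy}
We answer this question for all mechanisms at once. The analyst supplies a \emph{program} that maps a point $z$ to an output distribution, described for example by its center $f(z)$ and its scale $B(z)$, and claims that the resulting mechanism is $\varepsilon_0$-GP. A \emph{wrapper with overhead $D$} must be $D\varepsilon_0$-GP for every program, and must leave the output distribution unchanged if the claim is true. Let $D(d,q)$ be the infimum of the overheads achievable on Euclidean $\R^d$ with $q$ expected evaluations of the program.

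\begin{theorem}\label{thm:main}
There are absolute constants $c,C,q_0>0$ such that for all $d\ge1$ and $q\ge q_0$,
\[
c\Big(1+\sqrt{d/\ln q}\Big)\,d^{\,2^{-18q}}\ \le\ D(d,q)\ \le\ C\Big(1+\sqrt{d/\ln q}\Big)\,d^{\,2^{-q/2}}.
\]
\end{theorem}

The curve has two regimes. The first evaluations drive the exponent of $d$ down to $1/2$ at a geometric rate, and $\Theta(\log\log d)$ of them are needed to reach overhead $O(\sqrt d)$. For $q\ge2\log_2\log_2d$, the overhead is $\Theta(1+\sqrt{d/\ln q})$. The upper bound does not depend on $x$, on the range of $f$, or on the output space. The lower bound of order $\sqrt{d/\ln q}$ holds even for real-valued functions, approximate GP, and algorithms that only need to be accurate. Table~\ref{tab} compares the result with the two existing approaches.

The construction has to deal with three difficulties.
\begin{enumerate}
\item Exactness forces the wrapper to use information from arbitrarily small distances around $x$, so it cannot pay for each scale separately. We combine the scales by a rule whose sensitivity is the \emph{maximum} of their sensitivities.
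\item Pure GP constrains every output, including outputs that arise only when the sampled points are atypical. A short chain of samples, at doubly exponentially decreasing distances from $x$, limits how atypical the remaining samples can be given the output.
\item The resulting distribution depends on infinitely many values of the program. We sample from it exactly while reading few of them.
\end{enumerate}

\subsection{Related Work}
Black-box evaluation was introduced for central DP by Jha and Raskhodnikova \cite{JR13}, whose local Lipschitz filter on $[n]^d$ makes $O((\log n+1)^d)$ queries. Filters need exponentially many queries in general \cite{AJMR15}, and fewer for functions of bounded range \cite{LLRV25}. The term ``wrapper'' is from \cite{KL23}. Linder et al.\ \cite{LRSS25} give nearly optimal wrappers that evaluate $f$ on subsets of a dataset, Steinke and Steinke \cite{SS26} trade evaluations against sample size, and Afzali et al.\ \cite{AAS26} treat vector-valued functions. These works concern discrete neighbor relations. We are not aware of an earlier wrapper for Euclidean GP other than noise a priori, or of one that enforces a claimed smooth sensitivity. Section~\ref{sec:norms} gives a consequence in the model of \cite{JR13}.

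The factor $\sqrt d$ is familiar from randomized smoothing \cite{CRK19,KS22} and from random partitions \cite{CCG98,LN05}. Smoothing changes a function even when it is already Lipschitz, which is the bias we want to avoid.

Several of our tools are borrowed. Correcting a log-density at each output and then renormalizing is the method of Borgs et al.\ \cite{BCSZ18}. Averaging over a threshold to reduce sensitivity appears in \cite{LRSS25}, and repeatedly shrinking a clipping region appears in \cite{BDKU20}. We couple the samples for different inputs by the Poisson functional representation \cite{LEG18}, and we sample exactly by the series method \cite{Dev86}. Our first lower bound adapts the planting of two nearby inconsistent points \cite{AJMR15,LRSS25}, and the second ends with a packing argument \cite{HT10}.

\section{Preliminaries}
The norm $\|\cdot\|$ is Euclidean until Section~\ref{sec:norms}. We write $[v]_+=\max(v,0)$, $[v\pm r]=[v-r,v+r]$, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$.

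\subsection{Distributions}
\paragraph{Uniform Distribution on the Sphere.}
If $u$ is a uniform unit vector in $\R^d$, then for $\|v\|\le R$ and $t\ge0$ the standard cap bound gives
\begin{equation}\label{eq:cap}
\Pr[\langle v,u\rangle\ge t]\le e^{-dt^2/(2R^2)}.
\end{equation}

\paragraph{Laplace Distributions.}
$\Lap(a,b)$ has density $\frac1{2b}e^{-|y-a|/b}$ on $\R$. If $Z\in\R^d$ has density proportional to $e^{-\varepsilon\|z\|}$, then $\|Z\|$ has the Gamma distribution with shape $d$ and rate $\varepsilon$.

\paragraph{Bump Distribution.}
For an integer $p\ge1$ and $r>0$, let $b_{p,r}$ be the density on $\R^d$ proportional to $[1-\|\xi\|^2/r^2]_+^{4p}$.

\begin{lemma}\label{lm:score}
For $\xi\sim b_{p,r}$ and any unit vector $u$, $\ \|\partial_u\ln b_{p,r}(\xi)\|_{L^{2p}}\le 8\sqrt{p(d+p)}/r$.
\end{lemma}
\begin{proof}
Assume $r=1$ and $u=e_1$. The derivative is $-8p\,\xi_1/(1-\|\xi\|^2)$. The vector $(\xi_1^2,\dots,\xi_d^2,1-\|\xi\|^2)$ is Dirichlet with parameters $(\frac12,\dots,\frac12,4p+1)$. Hence the $2p$-th moment is
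\[
(8p)^{2p}\,\frac{\Gamma(p+\frac12)}{\Gamma(\frac12)}\cdot\frac{\Gamma(2p+1)}{\Gamma(4p+1)}\cdot\frac{\Gamma(\frac d2+4p+1)}{\Gamma(\frac d2+3p+1)}\le(8p)^{2p}\,p^p\,(2p)^{-2p}\Big(\frac d2+4p\Big)^p.
\]
Its $2p$-th root is $4\sqrt{p(d/2+4p)}\le8\sqrt{p(d+p)}$.
\end{proof}

\begin{lemma}\label{lm:tilt}
(1) If $|H-H'|\le\eta$ everywhere, then the densities proportional to $e^H$ and $e^{H'}$ are within a factor $e^{2\eta}$ of each other.

(2) If $X$ and $Y>0$ are random variables with $\sup Y\le e^{4p}\inf Y$, where $p\ge1$, then $\E[|X|Y]\le e^2\|X\|_{L^{2p}}\,\E Y$.
\end{lemma}
\begin{proof}
For (1), the normalizing constants are within a factor $e^\eta$. For (2), Jensen's inequality for the measure with density $Y/\E Y\le e^{4p}$ gives $\E[|X|Y]/\E Y\le(e^{4p}\E|X|^{2p})^{1/(2p)}$.
\end{proof}

\subsection{Geo-Privacy and Smooth Sensitivity}
\begin{definition}[Geo-Privacy \cite{ABCP13,CABP13,LY23}]
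A mechanism $M$ on $\R^d$ is $(\varepsilon,\delta,\Upsilon)$-GP if $\Pr[M(x)\in S]\le e^{\varepsilon\|x-x'\|}\Pr[M(x')\in S]+\delta$ for every event $S$ whenever $\|x-x'\|\le\Upsilon$. We abbreviate $(\varepsilon,0,\infty)$-GP to $\varepsilon$-GP.
\end{definition}

\begin{definition}[Smooth upper bound \cite{LY24}, after \cite{NRS07}]
A function $B:\R^d\to\R_{>0}$ is a $(\gamma,\Lambda)$-smooth upper bound for $f$ if $|f(x)-f(x')|\le B(x)\|x-x'\|$ whenever $\|x-x'\|\le\Lambda$, and $B(x)\le e^{\gamma\|x-x'\|}B(x')$ for all $x,x'$.
\end{definition}

\begin{lemma}[{\cite[Lemma 3.5]{LY24}}]\label{lm:t}
Let $B$ be a $(\gamma,\Lambda)$-smooth upper bound for $f$, let $\eta>0$, and let $Z$ have Student's $t$-distribution with $\nu>1$ degrees of freedom. Then $f(x)+B(x)Z/\eta$ is $(\nu\gamma+\frac{\nu+1}{2\sqrt\nu}\eta,0,\Lambda)$-GP.
\end{lemma}
On $\R^d$, the conclusion extends to all distances by subdividing segments.

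\section{Privacy Wrappers for Geo-Privacy}
\subsection{Defining Wrappers}
\begin{definition}[Program]
Let $(V,\mu)$ be a $\sigma$-finite measure space. A \emph{program} $m$ assigns to each $z\in\R^d$ a strictly positive probability density $m(z)$ on $V$, jointly measurable in $z$ and the output $y$. A \emph{query} at $z$ returns $m(z)$. The program is \emph{$\varepsilon_0$-valid} if $z\mapsto\ln m(z)(y)$ is $\varepsilon_0$-Lipschitz for every $y$.
\end{definition}
Every $\varepsilon_0$-GP mechanism $M$ has a valid program: take $\mu$ to be the law of $M(0)$, choose densities at rational inputs, and extend by continuity outside a null set. For the mechanism in Lemma~\ref{lm:t}, $\mu$ can be Lebesgue measure, and a query is one evaluation of $(f,B)$.

\begin{definition}[Wrapper]
A \emph{wrapper} with overhead $D$ and cost $q$ is a randomized algorithm $W$ which, given $(V,\mu)$, $\varepsilon_0$, $x$ and query access to $m$, satisfies:
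\begin{enumerate}
\item for every program $m$, the mechanism $x\mapsto W^m(x)$ is $D\varepsilon_0$-GP;
\item for every $\varepsilon_0$-valid $m$ and every $x$, the output $W^m(x)$ has density $m(x)$;
\item for every $m$ and $x$, the expected number of queries is at most $q$.
\end{enumerate}
\end{definition}
As usual for wrappers, the program is stateless and runs on the user's side, and the analyst sees only the output. We count queries and do not charge for other computation. By rescaling $\R^d$, we assume $\varepsilon_0=1$ in this section and the next. The goal of this section is the following.

\begin{theorem}\label{thm:upper}
For all integers $1\le w\le d$ and $k\ge1$, there is a wrapper with overhead $O\big((d/w)^{1/2+2^{-k}}\big)$ and cost $k+O(we^w)$.
\end{theorem}
Taking $k=\lceil q/2\rceil$ and $w=\min(d,\lfloor\frac12\ln q\rfloor)$ gives the upper bound of Theorem~\ref{thm:main}.

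\subsection{Interval Systems}
If $\phi$ is $1$-Lipschitz, a query at a point $z$ within distance $r$ of $x$ shows that $\phi(x)\in[\phi(z)\pm r]$. For other functions, these intervals may conflict. We resolve the conflicts by giving each interval a priority, called its \emph{reach}.

\begin{definition}[Interval system]
An \emph{interval system} is a countable family of members $(J_i,h_i)$, where $J_i$ is a compact interval and $h_i\in[0,\infty]$ is its reach, such that:
\begin{enumerate}
\item for every $s>0$, some member has reach at least $s$ and length at most $16s$;
\item the set $I(s):=\bigcap_{i:\,h_i\ge s}J_i$ is nonempty for some $s>0$.
\end{enumerate}
A member is \emph{active} if its reach is positive.
\end{definition}
The intervals $I(s)$ increase with $s$ and have length at most $16s$. Let $\rho:=\inf\{s>0:I(s)\ne\emptyset\}$. If $\rho=0$, let $I(0)$ be the one-point set $\bigcap_{s>0}I(s)$. Writing $\lambda(s):=\min I(s)$, we define the \emph{value} of the system as
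\[
F:=\int_1^2\lambda(\rho t)\,dt.
\]
By convexity, $F\in I(s)$ for every $s\ge2\rho$. In particular, $F$ lies in every interval of infinite reach.

\begin{lemma}\label{lm:sys}
The value has the following properties.
\begin{enumerate}
\item If a number $v$ lies in all active intervals, then $F=v$.
\item If two systems have the same intervals, and corresponding reaches are equal or differ by at most $\eta$, then their values differ by at most $144\eta$.
\item For $r>0$, the members of reach greater than $r$ determine an interval of length at most $32r$ that contains $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Here $\rho=0$ and $I(0)=\{v\}$.

(2) Assume $\eta>0$, and use primes for the second system. We have $I'(s)\subseteq I(s+\eta)$ for $s>0$, and symmetrically, so $|\rho-\rho'|\le\eta$. For $t\in(1,2]$,
\[
\lambda'(\rho't)\in I'(\rho t+2\eta)\subseteq I(\rho t+3\eta).
\]
Therefore $F-F'\le\int_1^2[\lambda(\rho t)-\lambda(\rho t+3\eta)]\,dt$. All values of $\lambda$ that appear here and below lie in $I(2\rho+3\eta)$, which has length at most $16(2\rho+3\eta)$. If $\rho\le3\eta$, this length is at most $144\eta$. If $\rho>3\eta$, the two ranges of integration overlap, and cancelling the overlap gives
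\[
F-F'\le\frac1\rho\int_0^{3\eta}[\lambda(\rho+s)-\lambda(2\rho+s)]\,ds\le\frac{3\eta}{\rho}\cdot48\rho=144\eta.
\]
The other direction is symmetric.

(3) These members determine $I(s)$ for all $s>r$. If one of these sets is empty, then $\rho>r$, and they determine $\rho$ and $F$. Otherwise $\rho\le r$ and $F\in I(2r)$.
\end{proof}

\subsection{The Mechanism}
Fix radii $w=R_1<R_2<\dots<R_{k+1}=2d$, to be chosen later, and let $P_i:=\lceil R_{i+1}\rceil$. On input $x$, the wrapper draws independent \emph{anchors}
\[
a=x+Z,\quad Z\text{ with density}\propto e^{-8\|z\|},\qquad\qquad a_i=x+\xi_i,\quad\xi_i\sim b_{P_i,R_i}\quad(1\le i\le k).
\]
Thus $a$ is a noise-a-priori report. For each output $y\in V$, put $\phi(z)=\phi_y(z):=\ln m(z)(y)$. We build two interval systems from $\phi$. Both are defined for arbitrary positions of $x$ and the anchors. Once the anchors are fixed, \emph{the intervals do not depend on $x$, and the reaches do not depend on $y$}.

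\subsubsection{The random system}
Let $C_{k+1}:=[\phi(a)\pm2d]$. For $i=k,\dots,1$, let $C_i$ be the subinterval of $C_{i+1}$ of length $2R_i$ whose midpoint is closest to $\phi(a_i)$. Then
\begin{equation}\label{eq:nest}
C_{i+1}\cap[\phi(a_i)\pm R_i]\ \subseteq\ C_i\ \subseteq\ C_{i+1}.
\end{equation}

For each level $j\ge1$, set
\[
r_j:=w2^{-j},\qquad w_j:=w+j/2,\qquad p_j:=w+j,\qquad b_j:=b_{p_j,r_j}.
\]
Let $\Pi=(\Pi_j)_{j\ge1}$ be independent unit-intensity Poisson processes on $\R^d\times(0,\infty)$, independent of the anchors. The \emph{arrival time} of $(z,t)\in\Pi_j$ is $T_{z,t}(x):=t/b_j(z-x)\in(0,\infty]$. Let $T_j^*(x)$ be the earliest arrival time at level $j$. The random system consists of $(C_1,\infty)$ and, for every $j$ and $(z,t)\in\Pi_j$, the member
\[
\Big([\phi(z)\pm r_j],\ \ r_j\Big[1-\frac1{w_j}\ln\frac{T_{z,t}(x)}{T_j^*(x)}\Big]_+\Big),
\]
which we say has \emph{scale} $r_j$.

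This is almost surely an interval system. The first condition is met by $C_1$ when $s\ge w/2$, and otherwise by the earliest point of the level with $r_j\in[s,2s)$. The second holds because $I(s)=C_1$ for $s>w/2$. Denote the value by $\Fr(x,y)$. It lies in $C_1$.

For fixed $x$, the mapping theorem shows that the finite arrival times at level $j$ form a rate-one Poisson process, whose points carry independent locations $z$ with density $b_j(z-x)$. The user can generate them in this form. The active points are those that arrive before time $e^{w_j}T_j^*$, so
\begin{equation}\label{eq:count}
\E[\text{number of active points at level }j]=1+(e^{w_j}-1)\,\E T_j^*=e^{w_j}.
\end{equation}

\subsubsection{The net system}
The second system is an expensive fallback for the rare event that $a$ is far from $x$. For each $r\in2^{\mathbb Z}$, fix a maximal $(r/2)$-separated set $\mathcal N_r\subset\R^d$. The members of scale $r$ are
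\[
\big([\phi(a)\pm r],\ [r-\|x-a\|]_+\big)\quad\text{and}\quad\big([\phi(z)\pm r],\ [\min(r-\|x-z\|,\ \|x-a\|-r/4)]_+\big),\quad z\in\mathcal N_r.
\]
At every scale $r$, some member has reach at least $r/4$. It is the first one if $\|x-a\|\le r/2$, and otherwise the one given by the nearest net point. Taking $r\in[4s,8s)$ verifies the first condition. The second holds because $\phi(a)\in I(s)$ for $s>\|x-a\|$.

Denote the value by $\Fn(x,y)$. By Lemma~\ref{lm:sys}, it is $144$-Lipschitz in $x$ and equals $\phi(a)$ at $x=a$. By comparing volumes, at most $5^d$ net points of each scale are active, and none is active when $r\ge4\|x-a\|$.

\subsubsection{The output}
Let $\theta(x):=\min(1,[\|x-a\|/d-1]_+)$ and
\[
H(x,y):=(1-\theta(x))\,\Fr(x,y)+\theta(x)\,\Fn(x,y).
\]
The wrapper outputs a sample from the density $\pi(x,y)\propto e^{H(x,y)}$ on $V$. This density is well defined, since
\begin{equation}\label{eq:bounded}
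|H(x,y)-\ln m(a)(y)|\le2d+144\|x-a\|\qquad\text{for all }y.
\end{equation}

\begin{lemma}[Exactness]\label{lm:exact}
If $m$ is $1$-valid, then $\pi(x,\cdot)=m(x)$ almost surely.
\end{lemma}
\begin{proof}
An active member of scale $r$ comes from a point within distance $r$ of $x$, so its interval contains $\phi(x)$. Hence $\Fn=\phi(x)$ by Lemma~\ref{lm:sys}(1). If $\theta(x)<1$, then $\|x-a\|<2d$ and $\phi(x)\in C_{k+1}$. Since $\|x-a_i\|\le R_i$, induction with \eqref{eq:nest} gives $\phi(x)\in C_1$, and so $\Fr=\phi(x)$ as well.
\end{proof}

\subsection{Privacy}
From now on $m$ is arbitrary. We average first over the Poisson processes and then over the anchors.

\begin{lemma}\label{lm:poisson}
Fix the anchors and $y$. Then $\bar\pi(x,y):=\E_\Pi\,\pi(x,y)$ has a $D_0$-Lipschitz logarithm in $x$, where $D_0=O(\sqrt{d/w})$.
\end{lemma}
\begin{proof}
Fix a segment $x_\tau=x+\tau u$ with $\|u\|=1$. Define
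\[
\kappa_j(\tau):=\frac{2r_j}{w_j}\ \max_{(z,t)\in\Pi_j\text{ active at }x_\tau}|(\partial_u\ln b_j)(z-x_\tau)|,\qquad\kappa(\tau):=\sup_j\kappa_j(\tau).
\]

\emph{Moments of $\kappa$.} Fix $\tau$. Bound the $2p_j$-th power of the maximum by a sum, and apply \eqref{eq:count} and Lemma~\ref{lm:score}. Since $p_j/2\le w_j\le p_j$,
\[
\|\kappa_j\|_{L^{2p_j}}\le\frac{2}{w_j}\,e^{w_j/(2p_j)}\cdot8\sqrt{p_j(d+p_j)}\le32\sqrt e\,\sqrt{1+d/p_j}\le A:=75\sqrt{d/w}.
\]
As $p_j\ge w$, we have $(\kappa/2A)^{2w}\le1+\sum_j(\kappa_j/2A)^{2p_j}$. The right side has expectation at most $1+\sum_j4^{-p_j}\le2$. Thus
\begin{equation}\label{eq:kappa}
\|\kappa(\tau)\|_{L^{2w}}\le3A.
\end{equation}
In particular, $\kappa$ is almost surely integrable along the segment.

\emph{Speed of the reaches.} Almost surely the locations of $\Pi_j$ are dense in $\R^d$, so $T_j^*$ is bounded on the segment. Since $b_j$ is bounded and compactly supported, only finitely many points of level $j$ are active anywhere on the segment. The logarithms of their arrival times, truncated from above at any constant, are Lipschitz in $\tau$. Hence their reaches are Lipschitz too. For almost every $\tau$, the derivative of $\ln T_j^*$ equals that of $\ln T_{z,t}$ for an earliest point, and a reach that is zero has derivative zero. So every reach has derivative at most $\kappa(\tau)$ in absolute value, almost everywhere.

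By Lemma~\ref{lm:sys}(2), $|\Fr(x_{\tau},y')-\Fr(x_{\tau'},y')|\le144\int_\tau^{\tau'}\kappa$ for all outputs $y'$ and all $\tau<\tau'$. The function $\theta$ is $(1/d)$-Lipschitz and varies only where $\|x-a\|\le2d$. There $|\Fr-\Fn|\le2d+288d$. Hence $H$ changes at rate at most $144\kappa+144+290$, uniformly over the outputs. By Lemma~\ref{lm:tilt}(1), $\pi(x_\tau,y)$ is absolutely continuous in $\tau$, with
\[
|\partial_\tau\pi(x_\tau,y)|\le(288\kappa(\tau)+868)\,\pi(x_\tau,y).
\]

\emph{Averaging.} For every output, $\Fr$ lies in $C_1$, which has length $2w$ and does not depend on $\Pi$. So $\pi(x_\tau,y)$ varies by a factor of at most $e^{4w}$ as $\Pi$ varies. Lemma~\ref{lm:tilt}(2) and \eqref{eq:kappa} give $\E[\kappa\pi]\le3e^2A\,\bar\pi$. By Tonelli's theorem,
\[
|\bar\pi(x_{\tau'},y)-\bar\pi(x_\tau,y)|\le D_0\int_\tau^{\tau'}\bar\pi(x_v,y)\,dv,\qquad D_0:=864e^2A+868.
\]
By \eqref{eq:bounded}, $\bar\pi$ is bounded above and away from zero on the segment. Therefore $\ln\bar\pi$ is $D_0$-Lipschitz on it.
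\end{proof}

\begin{lemma}\label{lm:priv}
For every program $m$, the wrapper is $D$-GP with
\[
D=8+D_0+\sum_{i=1}^kD_i,\qquad D_i:=8e^2\sqrt{6dR_{i+1}}\,/R_i.
\]
\end{lemma}
\begin{proof}
Fix $a$ and $y$, and give each occurrence of the input its own variable:
\[
\Psi(x_0,x_1,\dots,x_k):=\int\bar\pi(x_0,y;\,a,a_1,\dots,a_k)\prod_{i=1}^kb_{P_i,R_i}(a_i-x_i)\,da_1\cdots da_k.
\]
Conditional on $a$, the output density at $y$ is $\Psi(x,\dots,x)$. By Lemma~\ref{lm:poisson}, $\ln\Psi$ is $D_0$-Lipschitz in $x_0$.

For $i\ge1$, integrate out the other anchors to write $\Psi=\int Y(a_i)\,b_{P_i,R_i}(a_i-x_i)\,da_i$. For every output, $\Fr$ lies in $C_{i+1}$, which has length $2R_{i+1}$ and does not depend on $a_i$. Neither $\Fn$ nor $\theta$ depends on $a_i$. So $\sup Y\le e^{4P_i}\inf Y$ by Lemma~\ref{lm:tilt}(1). Differentiate in $x_i$ along a unit vector $u$, and apply Lemmas~\ref{lm:tilt}(2) and~\ref{lm:score}:
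\[
|\partial_u\Psi|\le\E\big[Y(x_i+\xi_i)\,|\partial_u\ln b_{P_i,R_i}(\xi_i)|\big]\le\frac{8e^2\sqrt{P_i(d+P_i)}}{R_i}\,\Psi\le D_i\Psi.
\]
The last step uses $P_i\le\min(2R_{i+1},2d)$.

Moving the $k+1$ variables from $x$ to $x'$ one at a time shows that the conditional density changes by a factor of at most $e^{(D-8)\|x-x'\|}$. The density of $a$ changes by a factor of at most $e^{8\|x-x'\|}$. Integrating over $a$ completes the proof.
\end{proof}

\subsection{Computing the Output}
\begin{lemma}\label{lm:cost}
For every $m$ and $x$, the output can be sampled exactly with $k+O(we^w)$ expected queries.
\end{lemma}
\begin{proof}
Condition on the anchors and on $\Pi$. To work at \emph{resolution} $r$, query the $k+1$ anchors and all active points of scale greater than $r$, skipping the net if $\theta(x)=0$. All answers are cached. Since a reach never exceeds its scale, Lemma~\ref{lm:sys}(3) yields functions $\underline H_r\le H(x,\cdot)\le\overline H_r$ on $V$ that differ by at most $32r$.

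Let $G:=\overline H_{1/32}$. Draw $y$ with density proportional to $e^G$, and draw an independent $X\sim\mathrm{Exp}(1)$. Accept $y$ if $X\ge G(y)-H(x,y)$, and otherwise repeat. This is rejection sampling for $\pi(x,\cdot)$, and each trial succeeds with probability at least $1/e$. To decide a comparison, use resolutions $2^{-5},2^{-6},\dots$ until the bounds settle it. Resolution $r$ fails only if $X$ falls in a given interval of length at most $32r$. So it fails in some trial with probability at most $32er$.

A point of scale $\sigma\le1/32$ is queried only if the resolution in $[\sigma,2\sigma)$ fails, which has probability at most $175\sigma$. This bound is trivial for larger $\sigma$. By \eqref{eq:count}, the Poisson points cost at most
\[
\sum_{j\ge1}175\,r_je^{w_j}=175\,we^w\sum_{j\ge1}(\sqrt e/2)^j=O(we^w)
\]
queries in expectation. The net is used only if $\|Z\|>d$, and the scales with active net points sum to at most $8\|Z\|$. Since $\E e^{4\|Z\|}=2^d$, its expected cost is at most
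\[
1400\cdot5^d\,\E\big[\|Z\|\,\mathbf 1\{\|Z\|>d\}\big]\le1400\cdot5^d\,\E e^{4\|Z\|-3d}=1400\,(10/e^3)^d=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lm:exact}, \ref{lm:priv} and~\ref{lm:cost}, it remains to choose the radii. Let $\beta:=(d/w)^{1/(2^k-1)}$ and $R_i:=w\,4^{i-1}\beta^{2^{i-1}-1}$. The $(k+1)$-st term is $4^kd$. End the sequence at its first term that is at least $2d$, and replace that term by $2d$. This can only shorten the chain. Then
\[
\sqrt{dR_{i+1}}/R_i\le2^{2-i}\sqrt{\beta d/w}.
\]
Summing over $i$ gives $D=O(\sqrt{\beta d/w})$, and $\sqrt\beta\le(d/w)^{2^{-k}}$.
\end{proof}

\section{Lower Bounds}
Both lower bounds piece valid programs together into an invalid one that looks valid from several nearby inputs. Two runs with the same input and the same coins agree until they query a point where their programs differ. Throughout, $q\ge1$.

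\subsection{Many Queries}
\begin{lemma}\label{lm:two}
Let $m^0$ and $m_x^\pm$ (measurable in $x\in\R^d$) be programs with $m_x^\pm(z)=m^0(z)$ whenever $\|z-x\|>\alpha$. Let $W$ be an algorithm that is $(\varepsilon,0.1,1/\varepsilon)$-GP for every program pieced together from two of them. Suppose that for some event $S$ and all $x$,
\[
\Pr[W^{m_x^+}(x)\in S]\ge0.9,\qquad\Pr[W^{m_x^-}(x)\in S]\le0.1,
\]
and that these runs make at most $q$ expected queries. Then
\[
\varepsilon\alpha\ \ge\ D_*:=\sqrt{\frac{d}{8\ln(8q)}}-1.
\]
\end{lemma}
\begin{proof}
Let $r=1/\varepsilon$. Draw $x$ uniformly from a ball of radius $R$, draw a uniform unit vector $u$, and set $x'=x+ru$. Define $m(z):=m_x^+(z)$ if $\langle z-x,u\rangle\le r/2$, and $m(z):=m_{x'}^-(z)$ otherwise.

If $m(z)\ne m_x^+(z)$, then $\|z-x\|\le\alpha+r$ and $\langle z-x,u\rangle>r/2$. The run $W^{m_x^+}(x)$ is independent of $u$. By \eqref{eq:cap}, each of its queries meets both conditions with probability at most $\zeta:=\exp\big(-d/(8(\varepsilon\alpha+1)^2)\big)$. Hence $\Pr[W^m(x)\in S]\ge0.9-q\zeta$.

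As $R\to\infty$, the total variation distance between $(x',u)$ and $(x,u)$ tends to zero. So the same argument gives $\Pr[W^m(x')\in S]\le0.1+q\zeta+o(1)$. Averaging the privacy inequality over $(x,u)$ and letting $R\to\infty$, we get $0.9-q\zeta\le e(0.1+q\zeta)+0.1$. Thus $q\zeta\ge1/8$, which rearranges to the claim.
\end{proof}

\begin{corollary}\label{cor:many}
Every wrapper of cost $q$ has overhead $D\ge\max(1,D_*/2)$.
\end{corollary}
\begin{proof}
The programs $m_x^\pm(z)=\Lap(\pm[2-\|z-x\|]_+,1)$ are $1$-valid. They are not $\varepsilon$-GP for any $\varepsilon<1$, so $D\ge1$. Since $e^{-2}/2<0.1$, Lemma~\ref{lm:two} applies with $\alpha=2$, $S=(0,\infty)$ and $\varepsilon=D$.
\end{proof}

\subsection{Few Queries}
The next lemma shows that the length of our chain of anchors is optimal up to a constant factor. A wrapper that skips the distances between $t$ and $t'$ from $x$ pays roughly $\sqrt{dt'}/t$, which is the form of the term $D_i$ in Lemma~\ref{lm:priv}.

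\begin{lemma}\label{lm:few}
Let $Q:=\lceil8q\rceil$ and $\Delta:=d^{\,2^{-Q}}$. If $\Delta\ge Q^2$, then every wrapper of cost $q$ has overhead $D\ge\frac1{64}\sqrt d\,\Delta^{1/4}$.
\end{lemma}
\begin{proof}
Let $d':=\lfloor d/Q\rfloor\ge d/(2Q)$ and $\beta:=\Delta/2\ge4Q\ge32$. Put $t_1:=1$ and $t_{i+1}:=\beta t_i^2$. Then
\[
t_{Q+1}=\beta^{2^Q-1}\le d\,2^{-2^Q}\le d'/16.
\]
Fix orthogonal subspaces $E_1,\dots,E_Q$ of dimension $d'$. Let $|z|_i$ be the length of the projection of $z$ onto $E_i\oplus\dots\oplus E_Q$, so that $|z|_i$ is nonincreasing in $i$.

\emph{Valid programs.} Let $N_i:=\lfloor e^{t_{i+1}/4}\rfloor$ and $V:=[N_1]\times\dots\times[N_Q]$. For a center $x$ and labels $\ell\in V$, let $m_{x,\ell}(z)$ have independent coordinates, with
\[
\Pr[y_i]\propto\exp\big(\psi_i(|z-x|_i)\,\mathbf 1\{y_i=\ell_i\}\big),\qquad\psi_i(v):=\min\big(t_{i+1}/4,\,[t_{i+1}/2-v]_+\big).
\]
Each $\ln\Pr[y_i]$ is $1$-Lipschitz in $z$, and is locally constant outside $\{z:t_{i+1}/4\le|z-x|_i\le t_{i+1}/2\}$. These $Q$ closed sets are disjoint, since $|\cdot|_i$ is nonincreasing in $i$ and $t_{i+1}\ge32t_i$. So $m_{x,\ell}$ is $1$-valid. At $z=x$, we have $\Pr[y_i=\ell_i]\ge1/2$.

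\emph{A skipped range of distances.} Say that a query $z$ has \emph{type} $i$ if $t_i<|z-x|_i\le t_{i+1}$. By the same monotonicity, a query has at most one type. Draw $x$ uniformly from a ball of radius $R$, and draw $\ell$ uniformly. For some $i$, the run $W^{m_{x,\ell}}(x)$ makes a query of type $i$ with probability at most $q/Q\le1/8$. Fix an $i$ for which this holds along a sequence $R\to\infty$. Set
\[
N:=N_i,\qquad s:=4t_i\sqrt{t_{i+1}/d'}\le t_i.
\]

\emph{An invalid program.} Draw $o$ uniformly from the same ball, and draw independent uniform unit vectors $u_1,\dots,u_N\in E_i$. For $b\in[N]$, let $x_b:=o+su_b$, let $\ell^b$ be $\ell$ with its $i$-th entry replaced by $b$, and write $m_b:=m_{x_b,\ell^b}$. Define
\[
m(z):=m_{b(z)}(z),\qquad b(z):=\text{the smallest $b$ maximizing }\langle z-o,u_b\rangle.
\]
Now draw $b$ uniformly from $[N]$. Up to a total variation error that vanishes as $R\to\infty$, the pair $(x_b,\ell^b)$ has the law of $(x,\ell)$ and is independent of $(u_1,\dots,u_N)$. We compute under this independent law. Consider a query $z$ of the run $W^{m_b}(x_b)$ that does not have type $i$.

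Suppose first that $|z-x_b|_i>t_{i+1}$. For every $b'$ and every $l\le i$, we have $|z-x_{b'}|_l>t_{i+1}-2s\ge t_{l+1}/2$, so coordinate $l$ of $m_{b'}(z)$ is uniform. For $l>i$, the quantity $|z-x_{b'}|_l=|z-o|_l$ does not depend on $b'$. Hence $m(z)=m_b(z)$.

Suppose next that $|z-x_b|_i\le t_i$. If $b(z)\ne b$, then either $\langle z-x_b,u_b\rangle\le-s/2$, or $\langle z-o,u_{b'}\rangle\ge s/2$ for some $b'\ne b$. The vector $z-x_b$ is independent of $u_b$, and $z-o=z-x_b+su_b$ is independent of $u_{b'}$. Both have projections of length at most $2t_i$ onto $E_i$. By \eqref{eq:cap}, the probability that $b(z)\ne b$ is at most
\[
N\exp\Big(-\frac{d's^2}{32t_i^2}\Big)=Ne^{-t_{i+1}/2}\le e^{-t_{i+1}/4}\le e^{-Q}\le\frac1{8q}.
\]

\emph{Packing.} It follows that the $i$-th coordinate of $W^m(x_b)$ equals $b$ with probability at least $\frac12-\frac18-\frac18-o(1)$. On the other hand, for each fixed $m$, privacy gives
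\[
\frac1N\sum_{b}\Pr[W^m(x_b)_i=b]\le\frac{e^{Ds}}N\sum_b\Pr[W^m(o)_i=b]=\frac{e^{Ds}}N.
\]
Hence $Ds\ge\ln(N/4)\ge t_{i+1}/4-\ln8\ge t_{i+1}/8$, and
\[
D\ge\frac{\sqrt{d't_{i+1}}}{32\,t_i}=\frac{\sqrt{d'\beta}}{32}\ge\frac1{64}\sqrt{\frac{d\Delta}{Q}}\ge\frac1{64}\sqrt d\,\Delta^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Since $Q\le9q$, we have $d^{\,2^{-18q}}\le\Delta^{2^{-Q}}\le\Delta^{1/4}$. If $\Delta\ge Q^2$, apply Lemma~\ref{lm:few}. Otherwise $\Delta^{2^{-Q}}\le2$, and Corollary~\ref{cor:many} suffices.
\end{proof}

\section{Applications}
In the first two applications, $q\ge q_0$ is large enough that $d^{\,2^{-q/2}}\le2$, and $D=O(1+\sqrt{d/\ln q})$ is the overhead of our wrapper. All functions are measurable. The lower bounds use $D_*$ from Lemma~\ref{lm:two}, which has the same order as $D$ whenever $D_*\ge1$.

\subsection{Claimed Lipschitz Constants}
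\begin{corollary}
Given $\varepsilon,K>0$, there is an algorithm that makes at most $q$ expected evaluations of $f:\R^d\to\R$, is $\varepsilon$-GP for every $f$, and has output distribution $\Lap(f(x),DK/\varepsilon)$ whenever $f$ is $K$-Lipschitz.

Conversely, suppose an algorithm makes at most $q$ expected evaluations, is $(\varepsilon,0.1,1/\varepsilon)$-GP for every $f$, and has error at most $\sigma$ with probability at least $0.9$ for all $K$-Lipschitz $f$ and all $x$. Then $\sigma\ge D_*K/\varepsilon$.
\end{corollary}
\begin{proof}
Wrap the program $z\mapsto\Lap(f(z),DK/\varepsilon)$ with $\varepsilon_0=\varepsilon/D$. For the converse, take any $\alpha>\sigma/K$ and apply Lemma~\ref{lm:two} to $f_x^\pm(z)=\pm K[\alpha-\|z-x\|]_+$ and $S=(0,\infty)$.
\end{proof}
An honest analyst therefore obtains an unbiased estimate of $\frac1n\sum_if(x_i)$ with variance $O(dK^2/(\varepsilon^2n))$, from users who evaluate $f$ only $O(\log\log d)$ times on average and assume nothing about it.

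\subsection{Claimed Smooth Sensitivities}
\begin{corollary}
There is an algorithm that makes at most $q$ expected evaluations of $(f,B)$ and is $\varepsilon$-GP for every $f$ and every positive $B$. If $B$ is an $(\varepsilon/(6D),\Lambda)$-smooth upper bound for $f$, for any $\Lambda>0$, then its output has mean $f(x)$ and standard deviation $4DB(x)/\varepsilon$.
\end{corollary}
\begin{proof}
Put $\varepsilon_0=\varepsilon/D$, $\nu=3$, $\gamma=\varepsilon_0/6$ and $\eta=\sqrt3\varepsilon_0/4$ in Lemma~\ref{lm:t}. If $B$ is as claimed, the mechanism is $\varepsilon_0$-GP, and its program is valid because the densities are continuous in $y$. Its variance is $3B(x)^2/\eta^2=16B(x)^2/\varepsilon_0^2$. Now apply the wrapper.
\end{proof}

Compared with the trusted mechanism of \cite{LY24}, the noise multiplier grows by a factor $D$, and the smoothness parameter $\gamma$ shrinks by a factor $D$. Both losses are necessary.

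\begin{corollary}
Suppose an algorithm makes at most $q$ expected evaluations and is $(\varepsilon,0.1,1/\varepsilon)$-GP for every $(f,B)$. Suppose also that whenever $B$ is a $(\gamma,1/\gamma)$-smooth upper bound for $f$, its error at each $x$ is at most $\sigma B(x)$ with probability at least $0.9$. Then
\[
\sigma\ge\frac{e^{\gamma D_*/\varepsilon}-1}{2\gamma}\ge\frac{D_*}{2\varepsilon}.
\]
\end{corollary}
\begin{proof}
Take any $\alpha$ with $(e^{\gamma\alpha}-1)/(2\gamma)>\sigma$. Let $B_x(z):=e^{-\gamma[\alpha-\|z-x\|]_+}$ and $f_x^\pm:=\pm(1-B_x)/(2\gamma)$. For $t=\|z-z'\|\le1/\gamma$,
\[
|B_x(z')-B_x(z)|\le(e^{\gamma t}-1)B_x(z)\le2\gamma t\,B_x(z),
\]
so $B_x$ is a $(\gamma,1/\gamma)$-smooth upper bound for $f_x^\pm$. Both pairs equal $(0,1)$ when $\|z-x\|>\alpha$. Since $|f_x^\pm(x)|>\sigma B_x(x)$, the output has the correct sign with probability at least $0.9$. Lemma~\ref{lm:two} gives $\alpha\ge D_*/\varepsilon$, and the claim follows by taking the infimum over $\alpha$.
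\end{proof}

\subsection{Other Norms and Functions of Histograms}\label{sec:norms}
The square root in Theorem~\ref{thm:main} does not hold for every norm.

\begin{theorem}\label{thm:norms}
For every norm on $\R^d$ and every $q\ge q_0$, there is a wrapper of cost $q$ and overhead $O(1+d/\ln q)$. For the $\ell_1$ norm, this is optimal up to a constant factor.
\end{theorem}
\begin{proof}
Section 3 uses the Euclidean structure only through Lemma~\ref{lm:score}. Take instead $b_{p,r}(\xi)\propto[1-\|\xi\|/r]_+^{4p}$. This density is Lipschitz, and the slope of its logarithm is at most $4p/(r-\|\xi\|)$, which we use in place of $|\partial_u\ln b_{p,r}|$. Since $\|\xi\|/r\sim\mathrm{Beta}(d,4p+1)$,
\[
\E(1-\|\xi\|/r)^{-2p}=\prod_{l=2p+1}^{4p}(1+d/l)\le\Big(1+\frac d{2p}\Big)^{2p}.
\]
So the bound of Lemma~\ref{lm:score} becomes $(4p+2d)/r$. With $k=1$, the same proofs give $D_0,D_1=O(d/w)$ at cost $O(we^w)$. Choose $w$ as before.

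For $\ell_1$, let $s:=\lceil\log_2(16q)\rceil$. We may assume $s\le d$, since $D\ge1$. In the proof of Lemma~\ref{lm:two}, draw a uniform $s$-subset $X\subseteq[d]$ and set $x':=x+(r/s)\mathbf 1_X$. Use $m_{x'}^-$ at $z$ if at least $s/2$ coordinates $l\in X$ satisfy $z_l-x_l>r/(2s)$, and use $m_x^+$ otherwise.

A query that exposes the change is within $\ell_1$ distance $\alpha+r$ of the current input, which is $x$ or $x'$. So it differs from that input by $r/(2s)$ or more in at most $2s(\varepsilon\alpha+1)$ coordinates. These coordinates must include at least half of $X$. If $2s(\varepsilon\alpha+1)\le d/16$, this has probability at most $\zeta:=2^s16^{-s/2}\le1/(16q)$, contradicting $q\zeta\ge1/8$. Hence $\varepsilon\alpha+1\ge d/(32s)$, and we conclude as in Corollary~\ref{cor:many}.
\end{proof}

In the model of \cite{JR13}, a dataset is a histogram $x\in\{0,\dots,n\}^d$, and neighboring datasets have $\ell_1$ distance one.

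\begin{corollary}
For $q\ge q_0$, there is an algorithm that makes at most $(d+1)q$ expected evaluations of $f:\{0,\dots,n\}^d\to\R$, is $\varepsilon$-DP for every $f$, and outputs $f(x)$ plus Laplace noise of scale $O(1+d/\ln q)\,K/\varepsilon$ whenever $f$ has sensitivity at most $K$.
\end{corollary}
\begin{proof}
Interpolate $f$ linearly on the standard triangulation of the unit cubes, and extend it to $\R^d$ by clamping coordinates. A value of the extension needs $d+1$ values of $f$. Its partial derivatives are zero or differences of $f$ across grid edges, so sensitivity $K$ makes it $K$-Lipschitz in $\ell_1$. Apply Theorem~\ref{thm:norms} to its Laplace program.
\end{proof}
For any fixed $\eta>0$, this gives noise $O(K/\varepsilon)$ under pure DP with $O(d\,2^{\eta d})$ expected evaluations, independently of $n$ and of the range of $f$. The filter of \cite{JR13} uses $O((\log n+1)^d)$ evaluations, although it loses no constant factor in the noise.

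\section{Conclusions}
Unbiased GP mechanisms do not require users to believe a sensitivity bound. Any claimed guarantee can be enforced by a black-box wrapper that leaves correct mechanisms unchanged, and Theorem~\ref{thm:main} gives the price for every query budget above an absolute constant. Our constants are large and we have not optimized them, so the result is asymptotic and not yet a practical mechanism. The $\log\log d$ lower bound uses programs with several output coordinates. We leave open whether a constant number of evaluations gives overhead $O(\sqrt d)$ for the special case of a real-valued function with Laplace noise.

\begin{thebibliography}{BDKU20}
\bibitem[AAS26]{AAS26} M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem[ABCP13]{ABCP13} M. E. Andr\'es, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. In \emph{CCS}, 2013.
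\bibitem[AJMR15]{AJMR15} P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. \emph{ACM Transactions on Computation Theory}, 7(1), 2015.
\bibitem[BCSZ18]{BCSZ18} C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
\bibitem[BDKU20]{BDKU20} S. Biswas, Y. Dong, G. Kamath, and J. Ullman. CoinPress: Practical private mean and covariance estimation. In \emph{NeurIPS}, 2020.
\bibitem[CABP13]{CABP13} K. Chatzikokolakis, M. E. Andr\'es, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In \emph{PETS}, 2013.
\bibitem[CCG+98]{CCG98} M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In \emph{FOCS}, 1998.
\bibitem[CRK19]{CRK19} J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
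\bibitem[Dev86]{Dev86} L. Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.
\bibitem[HT10]{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem[JR13]{JR13} M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM Journal on Computing}, 42(2), 2013.
\bibitem[KL23]{KL23} N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. \emph{Proceedings on Privacy Enhancing Technologies}, 2023.
\bibitem[KS22]{KS22} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[LEG18]{LEG18} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.
\bibitem[LLRV25]{LLRV25} J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. In \emph{SODA}, 2025. arXiv:2308.14716.
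\bibitem[LN05]{LN05} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Inventiones Mathematicae}, 160, 2005.
\bibitem[LRSS25]{LRSS25} E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025. arXiv:2503.19268.
\bibitem[LY23]{LY23} Y. Liang and K. Yi. Concentrated geo-privacy. In \emph{CCS}, 2023.
\bibitem[LY24]{LY24} Y. Liang and K. Yi. Smooth sensitivity for geo-privacy. arXiv:2405.06307, 2024.
\bibitem[NRS07]{NRS07} K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[SS26]{SS26} G. F. Steinke and T. Steinke. Privately estimating black-box statistics. In \emph{COLT}, 2026. arXiv:2510.00322.
\end{thebibliography}
\end{document}
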